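\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bias}{\mathrm{Bias}}

\title{\bf Fitting generalized linear models with low rank effects to sparse transitive networks in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized linear models with low rank effects describe binary and weighted networks with covariates, but their likelihood has a term for each of the $n^2$ node pairs, however few links are observed. We show that transitivity removes this obstacle. Suppose that the edges are independent Bernoulli or Poisson variables, that the parameter norms and the number of covariates are polylogarithmic, and that the average degree $d\le n$ exceeds a sufficiently large power of $\log n$. Suppose also that, for all but a vanishing share of links, the link probability is matched within a polylogarithmic factor by three-step paths of comparable strength. Then the mean matrix can be estimated consistently, in squared Hellinger distance per link, in time equal to the number of links times a power of $\log n$. No eigengap or bound on the rank is needed. The main step builds an explicit upper bound, of nearly linear total mass, on the probabilities of almost all transitive links. The estimate is a low rank fit capped by this bound. Without transitivity, any method has to read order $n^2/d$ edge covariates in the worst case, even for effects of rank one.
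\end{abstract}

\section{Introduction}

Most large networks are sparse. A social network may have millions of members, each linked to a few hundred others, so that the links fit in memory while the node pairs cannot even be listed. A statistical method for such data should take time roughly proportional to the number of links.

\citet{WLZ} proposed a flexible model for denoising and link prediction, in which the linear predictor of a generalized linear model is the sum of a low rank matrix and a covariate term. They proved consistency and fitted the model by projected gradient ascent. As their main open problem they pointed out that this algorithm gains nothing from sparsity, because the matrix decomposed at each step is dense. Related work on 1-bit matrix completion \citep{Davenport,CaiZhou} and latent space models \citep{MMY,Li,Tian} gives rates, limit distributions and convergence guarantees, but for a fully observed network these likelihoods also run over all pairs. There is little hope of a general shortcut for such sums. For the closely related sums in softmax attention, \citet{AlmanSong} ruled out subquadratic approximation, under the strong exponential time hypothesis, once the factors are moderately large.

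The usual remedy is to keep the links and sample the other pairs, as in case-control likelihoods \citep{Raftery} and noise contrastive estimation \citep{GH}. Uniform sampling is adequate when all link probabilities have the same order. It fails when links concentrate in small groups: if the groups have $k$ members, it takes about $n^2/k$ uniform draws to see one pair per node inside a group. This regime, in which the linear predictor has range of order $\log n$, is important, since the ability to represent such clustering is a main attraction of a nonlinear link \citep{Chanpuriya}. \citet{Raftery} stratified the sample by graph distance. \citet{FH} showed, for ordinary logistic regression, how to use a pilot fit, but their scheme examines every observation. Grid approximations \citep{RMF} rely on a latent space of small dimension. We know of no earlier nearly linear time method with a statistical guarantee when both the rank and the range of the predictor are large.

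Here we give such a method for transitive networks. Transitivity is imposed only on the mean matrix. The groups behind it may overlap, have many different sizes, and be so sparse that the observed network has almost no short cycles. Decompositions based on observed triangles \citep{GRS} are therefore not available. Our main tool is an \emph{envelope}: a sum of rank one blocks that dominates the mean matrix on nearly all transitive links and has nearly linear total mass. It is built without any model for the mean matrix. Once it is known, sampling from it reduces the fit to a convex problem with sparse gradients. We also prove that some transitivity is necessary when the covariates are arbitrary.

The construction borrows several tools. The connection between large eigenvalues and small groups is due to \citet{ABS} and \citet{LOT}. Random projections of spectral embeddings come from \citet{SS}, and the use of sketches to find large entries of an implicit matrix from \citet{Pagh}. The new ingredient is a reweighting of the links that removes the eigenvalues caused by small groups while provably preserving larger ones.

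Section \ref{sec:method} describes the model and the algorithm. Section \ref{sec:theory} states the guarantees and the lower bound and gives examples. Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Low rank effects in sparse transitive networks}\label{sec:method}

We observe an $n\times n$ adjacency matrix $A$ with mean $P=[p_{ij}]$. Let $N=\sum_{ij}p_{ij}$ be the expected number of links and $d=N/n$ the average degree. The network is given as a list of its nonzero entries. Each pair has a covariate vector $x_{ij}\in\mathbb R^m$, which can be requested in time $O(m)$. Running times count real arithmetic operations and random draws. Throughout, $n$ exceeds an absolute constant, $C$ and $c$ are positive absolute constants, and $\poly$ is a fixed polynomial; all may change from line to line.

\subsection{The model}

Let $b(t)=\log(1+e^t)$ for binary networks and $b(t)=e^t$ for Poisson weights. In both cases $0<b''\le b'$. The low rank effects model is
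\[
p_{ij}=b'(\eta_{ij}),\qquad \eta_{ij}=\theta_{ij}+x_{ij}^\top\beta .
\]
We measure $\Theta=[\theta_{ij}]$ by the factorization norm $\gamma_2(\Theta)$, the smallest value of $\max_i\|y_i\|\max_j\|z_j\|$ over all representations $\theta_{ij}=\langle y_i,z_j\rangle$. For $B\ge1$, let $\T$ be the convex set of matrices $\eta$ with
\[
\gamma_2(\Theta)\le B,\qquad \|\beta\|_2\le B .
\]
A matrix of rank $r$ with entries bounded by $K$, as assumed by \citet{WLZ}, has $\gamma_2(\Theta)\le K\sqrt r$ \citep[Lemma 1]{FS}. The class also contains matrices of very high rank. We allow the model to be misspecified and write
\[
\Bias=\min_{\eta\in\T}\frac1N\sum_{ij}\kl\big(p_{ij},b'(\eta_{ij})\big),
\]
where $\kl(p,q)$ is the Kullback--Leibler divergence between the edge distributions with means $p$ and $q$. In a sparse network the zero matrix already has small average squared error, so we use the more demanding loss
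\[
\mathcal L(\widehat P,P)=\frac1N\sum_{ij}\Big(\sqrt{\widehat p_{ij}}-\sqrt{p_{ij}}\Big)^2 .
\]

\subsection{Transitive pairs}

We represent each node by two \emph{vertices}, a sender (its row) and a receiver (its column). The letters $i,a,c$ index senders, $j,k$ index receivers, and $u,v$ index either. Let $d_v$ be the expected degree of $v$ and $\omega_v=d_v+d$. For a scale $s>0$, define the truncated matrix $P^s$ by
\[
p^s_{ij}=\min\{p_{ij},\ \omega_i\omega_j/s\}.
\]
The cap is the order of the link probability inside a closed group of total weight $s$. For $\tau\ge1$, call $(i,j)$ \emph{$\tau$-transitive} if, for some $s$,
\begin{equation}\label{eq:trans}
p_{ij}\ \le\ \frac{\omega_i\omega_j}{s}\ \le\ \tau\sum_{a,k}\frac{p^s_{ik}\,p^s_{ak}\,p^s_{aj}}{\omega_k\,\omega_a}.
\end{equation}
In words, the tie from $i$ to $j$ is at most $\tau$ times as strong as the paths $i\to k\leftarrow a\to j$ predict, with every step capped at the same scale. Let
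\[
\nu_\tau=\frac1N\sum_{(i,j)\text{ not $\tau$-transitive}}p_{ij}.
\]
We use three steps in order to cover directed and bipartite networks. Proposition \ref{prop:triangle} shows that the familiar version with common neighbors suffices.

\subsection{Estimation}\label{sec:est}

To \emph{thin} a network at rate $q$ is to keep each unit of each entry independently with probability $q$, symmetrically if the network is undirected. For an $n\times n$ matrix $Z$, let $\overline Z$ be the symmetric matrix on the $2n$ vertices with off-diagonal blocks $Z$ and $Z^\top$.

\paragraph{The envelope.} The inputs are a network $A$, $\tau\ge1$ and $\eps\in(0,1)$. For a large absolute constant $C_1$, set
\begin{gather*}
\lambda=\frac{10^{-4}}{\tau},\qquad \kappa=\frac{20\log n}{\lambda},\qquad \alpha=\frac{\lambda}{16\kappa},\qquad g(t)=\frac1{1+e^{-\kappa(t-\lambda)}},\\
h=\frac{C_1\log n}{\lambda^4},\qquad h'=\frac{C_1h\log n}{\lambda\eps},\qquad \zeta=\frac{\lambda^2}{8h'},\qquad R=\Big\lceil\frac{C_1\log n}{\lambda\zeta}\Big\rceil .
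\end{gather*}
Thin $A$ at rate $1/2$ to get $A'$. Put $w_v=4(\deg_{A'}(v)+n^{-1}\sum_{ij}A'_{ij})$ and $W=\mathrm{diag}(w)$. Write $w(S)$ for the weight of a vertex set and $V$ for the total weight. For $0\le Z\le A'$, define
\[
M=W^{-1/2}\overline ZW^{-1/2},\quad G=g(M),\quad \Gamma=W^{-1/2}GW^{-1/2},\quad
\ell_u=\Gamma_{uu}+\frac hs,\quad \chi_{uv}=\frac{\Gamma_{uv}}{\sqrt{\ell_u\ell_v}} .
\]
Thus $G$ is a smoothed projection onto the eigenvectors with eigenvalue above $\lambda$, and $\chi$ is a regularized cosine in the corresponding embedding. For each $s\in\{1,2,4,\dots\}$ with $s\le n^3$, perform three steps.
\begin{enumerate}
\item \emph{Reweight.} Start from $Z=A'$. While $\tr G>1.5hV/s$, mark the nonzero entries $Z_{ak}$ with $\chi_{ak}\ge\lambda/24$, multiply them by $1-\alpha$, and update $G$.
\item \emph{Find cores.} Call a sender $a$ light if $\Gamma_{aa}\le1.5h'/s$. Make each light sender $c$ a seed, independently, with probability $\min\{1,Rw_c/s\}$. Its core $\widehat H_c$ is the set of light senders $a$ with $\Gamma_{ac}\ge\lambda^2/(6s)$.
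\item \emph{Form cells.} Consider the walk that moves from $u$ to $v$ with probability $\overline A_{uv}/w_u$ and is killed otherwise. Start $R$ two-step walks from every sender and $R$ one-step walks from every receiver. The cell of a seed $c$ consists of the vertices with a walk ending in $\widehat H_c$. Keep it if its weight is at most $512Rh'\lambda^{-4}s$. Do this step $R$ times independently.
\end{enumerate}
The output is
\begin{equation}\label{eq:mu}
\mu_{ij}=w_iw_j\Big(\frac1V+\sum_s\frac{\#\{\text{kept cells of scale $s$ containing $i$ and $j$}\}}{s}\Big).
\end{equation}
The dense matrices $G$ and $\Gamma$ are never formed. All comparisons are made on sketches, with the tolerances given in Lemma \ref{lem:sketch}.

\paragraph{The fit.} Thin the observed network at rate $\eps$ to get $A^{(1)}$. Run the procedure above on $A^{(1)}$, and let $\mu$ be its output divided by $\eps$. Define
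\[
\Psi_{ij}(t)=\int_0^t\frac{\mu_{ij}\,dy}{\mu_{ij}+b'(y)},\qquad
F(\eta)=\sum_{ij}\mu_{ij}\{\eta_{ij}-\Psi_{ij}(\eta_{ij})\}-\sum_{ij}A_{ij}\Psi_{ij}(\eta_{ij}).
\]
The function $F$ is convex, and its partial derivatives are the weighted residuals $\Psi_{ij}'(\eta_{ij})\{b'(\eta_{ij})-A_{ij}\}$. For the logarithmic link it is the noise contrastive loss.

Let $|\mu|=\sum\mu_{ij}$ and $\widehat N=\sum A_{ij}$. Draw $T=\lceil n|\mu|^2/(\eps\widehat N)^2\rceil$ pairs from $\mu/|\mu|$, and replace the first sum in $F$ by its unbiased estimate from these pairs. Call the result $\widehat F$. Use Frank--Wolfe steps to find $\widehat\eta\in\T$ that minimizes $\widehat F$ to within $B\eps\widehat N$, and return
\begin{equation}\label{eq:phat}
\widehat p_{ij}=\min\{b'(\widehat\eta_{ij}),\ \mu_{ij}\}.
\end{equation}
The estimate is stored as the factors of $\widehat\Theta$, the vector $\widehat\beta$, the weights and the cell memberships.

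\section{Theoretical properties}\label{sec:theory}

We make two standing assumptions.
\begin{itemize}
\item[A1.] The entries of $A$ are all Bernoulli or all Poisson, and $d\le n$. They are independent, or $A$ is symmetric with independent entries on and above the diagonal.
\item[A2.] $\|x_{ij}\|_2\le1$ for all $i,j$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume A1 and A2. Let $\tau\ge1$ and $\eps\in(0,1)$ satisfy $d\ge C\tau^8\eps^{-2}\log^3n$. With probability $1-O(1/n)$, the estimate \eqref{eq:phat} is computed in time $N\poly(\tau,B,m,\log n,1/\eps)$ and satisfies
\[
\mathcal L(\widehat P,P)\ \le\ 2\,\Bias+\nu_\tau+CB\eps .
\]
Each $\widehat p_{ij}$ can then be evaluated from $x_{ij}$ in time $\poly(\tau,B,m,\log n,1/\eps)$.
\end{theorem}

The dependence on $B$ is polynomial, although link probabilities can differ by a factor exponential in $B$. For the exact maximum likelihood estimator over $\T$, the standard argument gives a stochastic error of order $B/\sqrt d$. The smallest admissible $\eps$ matches this up to the factor $\tau^4\log^{3/2}n$. With that choice the time is $n^{1+o(1)}$ whenever $d$, $B$ and $m$ are $n^{o(1)}$.

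\begin{corollary}\label{cor:cons}
Assume A1 and A2. Suppose that $B,m,\tau\le\log^kn$ for a fixed $k\ge0$, that $d\ge\log^{10k+5}n$, and that $\Bias\to0$ and $\nu_\tau\to0$. With $\eps=\log^{-k-1/2}n$, the running time is $N\log^{O(1)}n$ with probability tending to one, and $\mathcal L(\widehat P,P)\to0$ in probability.
\end{corollary}

For link prediction one also has to find the pairs with high scores without examining all pairs.

\begin{corollary}\label{cor:list}
In the setting of Theorem \ref{thm:main}, for any $t\in(0,1]$, all pairs with $\widehat p_{ij}\ge t$ can be listed in time $t^{-1}N\poly(\tau,B,m,\log n,1/\eps)$, with probability $1-O(1/n)$.
\end{corollary}

These results rest on the next theorem. It does not involve the regression model, so it can supply a sampling distribution for other network models as well.

\begin{theorem}\label{thm:env}
Assume A1 and $d\ge C\tau^8\eps^{-1}\log^3n$, and write $\Lambda=\poly(\tau,\log n,1/\eps)$. With probability $1-O(1/n)$, the envelope \eqref{eq:mu} is computed in time $N\Lambda$ and satisfies
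\[
\sum_{ij}\mu_{ij}\le N\Lambda,\qquad
\sum_{\substack{(i,j)\ \tau\text{-transitive}\\ \mu_{ij}<p_{ij}}}p_{ij}\le\eps N .
\]
Evaluating an entry of $\mu$ or drawing a pair from $\mu/|\mu|$ takes time at most $\Lambda$.
\end{theorem}

For undirected networks, let $\nu^\triangle_\tau$ be defined like $\nu_\tau$, with the sum in \eqref{eq:trans} replaced by the common neighbor score $\sum_ap^s_{ia}p^s_{aj}/\omega_a$.

\begin{proposition}\label{prop:triangle}
If $P$ is symmetric, $1\le\tau\le n$ and $\tau'\ge1$, then $\nu_{\tau'}\le\nu^\triangle_\tau+C\tau^2\log n/\tau'$.
\end{proposition}

Theorem \ref{thm:main} requires $\tau$ to be at most a small power of $d$. A restriction of this kind cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $C\log n\le d_0\le n/8$. Consider any randomized procedure, with unlimited computing time, that sees $A$, adaptively requests at most $cn^2/d_0$ covariate values, and returns a rule $\widehat p_{ij}=\phi(i,j,x_{ij})\ge0$. There is a directed logistic model satisfying A1 and A2, with
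\[
m=1,\quad \mathrm{rank}(\Theta)\le1,\quad B=4\log n,\quad \Bias=0,\quad d_0/2\le d\le2d_0,\quad \nu_{Cd_0}\le n^{-2},
\]
under which $\mathcal L(\widehat P,P)\ge c$ with probability at least $c$.
\end{theorem}

In the following examples, implied constants may depend on the fixed constants of the example.

\begin{example}[Overlapping and nested groups]
Suppose every node belongs to $q$ groups of arbitrary sizes, and $p_{ij}$ is within a constant factor of $\pi_{ij}=\sum_{S\ni i,j}d_0/(q|S|)$, where $1\le d_0\le n$. For a pair with smallest common group $S$, take $s$ to be a small multiple of $d_0|S|$. The paths inside $S$ show that \eqref{eq:trans} holds with $\tau=O(q^3)$, so $\nu_\tau=0$.

If the groups form a hierarchy whose root is the whole network, then $[\log\pi_{ij}]$ is a constant matrix plus a nonnegative combination of the matrices $1_S1_S^\top$. Its factorization norm is at most $2\log(qn)$, however many groups there are. One may add any effects of bounded factorization norm and any covariates with bounded $\|\beta\|_2$. For polylogarithmic $q$ and $m$, and $\pi_{ij}\le1$ in the binary case, Corollary \ref{cor:cons} applies once its degree condition holds.
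\end{example}

\begin{example}[Latent distances]
Consider the model $\mathrm{logit}\,p_{ij}=\alpha_0-\|z_i-z_j\|$ of \citet{Hoff}, with $\alpha_0\le0$ and unbounded positions. Suppose that each unit ball centered at a node contains at least $\sigma$ nodes, and each ball of radius $t\ge1$ contains $O(\sigma t^D)$ nodes, for a fixed $D$. All expected degrees have order $e^{\alpha_0}\sigma$. Take $s$ to be a small multiple of $d\sigma$. The paths through the unit ball around $z_i$ show that a pair at distance $t$ is $O(e^t)$-transitive. Hence $\nu_\tau\to0$ as $\tau\to\infty$.

Now replace each distance $t$ by $K(1-e^{-t/K})$, with $K=5\log^2n$. The matrix $[e^{-\|z_i-z_j\|/K}]$ is positive semidefinite with unit diagonal, so for $d\ge1$ the new predictor has factorization norm $O(\log^2n)$. The divergence of a pair is $O(p_{ij}t^4/K^2)$ if $t\le3\log n$ and $O(n^{-3})$ otherwise. Thus $\Bias\to0$, and Corollary \ref{cor:cons} again applies under its degree condition.
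\end{example}

\section{Discussion}\label{sec:disc}

\citet{WLZ} offered low rank effects as an alternative to modeling transitivity directly. Our results give the two ideas complementary roles. The norm constraint controls the statistical error, and transitivity lets the algorithm locate the pairs that matter.

There are several limitations. The polynomials and constants are large, and we make no claim about practical speed. The estimate is a capped low rank fit: we do not approximate the maximizer of the full likelihood, and we do not study $\widehat\beta$ separately. The range of $\tau$ between about $d^{1/8}$ and $d$ is unresolved. Finally, Theorem \ref{thm:lower} uses unstructured edge covariates. Whether transitivity is necessary for nearly linear time in the absence of covariates remains open.

\appendix
\section{Proof of theorems}

In Sections \ref{app:prelim}--\ref{app:env} we work under the assumptions of Theorem \ref{thm:env}. The constant in the degree condition is chosen after $C_1$. Each event said to hold \emph{with high probability} fails with probability $O(n^{-8})$, which allows all the union bounds below.

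\subsection{Concentration and sketching}\label{app:prelim}

The sum in \eqref{eq:trans} is at most $\omega_i\omega_j/d$ and at most $4N^2\omega_i\omega_j/s^3$. Hence $d/\tau\le s\le2N\sqrt\tau$, and in particular $1\le s\le n^3$. Rounding $s$ down to a power of two shows that every $\tau$-transitive pair satisfies \eqref{eq:trans}, with $2\tau$ in place of $\tau$, at one of the algorithm's scales.

For the analysis only, obtain $A^s\le A'$ by thinning entry $(i,j)$ of $A'$ at rate $p^s_{ij}/p_{ij}$. Then $\E A^s=P^s/2$.

\begin{lemma}\label{lem:conc}
With high probability, $\omega_v\le w_v\le3\omega_v$ and $\deg_A(v)\le w_v$ for every $v$, and at every scale
\begin{equation}\label{eq:op}
\big\|W^{-1/2}(\overline{A^s}-\overline{P^s}/2)W^{-1/2}\big\|\le1/h .
\end{equation}
\end{lemma}
\begin{proof}
We have $\E w_v=2\omega_v$ and $\omega_v\ge d\ge C\log n$. Chernoff bounds give $1.5\omega_v\le w_v\le2.5\omega_v$ and $\deg_A(v)\le1.5\omega_v$. It therefore suffices to prove \eqref{eq:op} with $\omega$ in place of $w$.

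By the matrix Bernstein inequality \citep{Tropp}, a sum of independent centered symmetric $2n\times2n$ matrices, with norms at most $L$ and matrix variance at most $\sigma^2$, has norm at most $C(\sigma\sqrt{\log n}+L\log n)$ with high probability. For Bernoulli entries, $L$ and $\sigma^2$ are $O(1/d)$, because $\sum_jp_{ij}/(\omega_i\omega_j)\le1/d$ and likewise for columns. In the symmetric case treat the two triangles separately. Poisson entries are limits of sums of Bernoulli variables and obey the same bound. The norm is thus at most $C\sqrt{\log n/d}$, which is at most $1/h$ when $d\ge C\tau^8\log^3n$.
\end{proof}

We work on this event from now on. It gives $4N\le V\le12N$, $d_v\le w_v$ and $p^s_{ij}\le w_iw_j/s$. Also $\|M\|\le1$ for every $0\le Z\le A'$, since the row sums of $\overline Z$ are at most $w$. As $0\preceq G\preceq I$,
\begin{equation}\label{eq:spread}
\sum_vw_v\Gamma_{uv}^2\le\Gamma_{uu},\qquad \sum_uw_u\Gamma_{uu}=\tr G .
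\end{equation}

\begin{lemma}\label{lem:sketch}
Each round of Step 1, and all of Step 2, can be implemented in time $N\Lambda$ so that the following hold with high probability.
\begin{itemize}
\item[(i)] If the loop continues, $\tr G\ge hV/s$. If it stops, $\tr G\le2hV/s$.
\item[(ii)] Marked entries have $\chi\ge\lambda/32$. Unmarked nonzero entries have $\chi\le\lambda/16$.
\item[(iii)] Every sender with $\Gamma_{aa}\le h'/s$ is light, and every light sender has $\Gamma_{aa}\le2h'/s$.
\item[(iv)] The core $\widehat H_c$ contains all light $a$ with $\Gamma_{ac}\ge\lambda^2/(4s)$, and only senders with $\Gamma_{ac}\ge\lambda^2/(8s)$. Each sender is in at most $\Lambda$ cores.
\end{itemize}
\end{lemma}
\begin{proof}
Both $g$ and $\sqrt g$ are analytic and bounded by one on the strip $|\mathrm{Im}\,t|\le1/\kappa$. Their Chebyshev expansions of degree $O(\kappa\log n)$ therefore have error at most $n^{-20}$ on $[-1,1]$. This is negligible compared with all the thresholds. So $G$ and $G^{1/2}$ can be applied to a vector in time $N\Lambda$.

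Apply $W^{-1/2}G^{1/2}$ to $C\delta^{-2}\log n$ fresh Gaussian vectors. By the Johnson--Lindenstrauss lemma, inner products of the resulting rows estimate all $\Gamma_{uv}$ to within $\delta\sqrt{\Gamma_{uu}\Gamma_{vv}}+O(n^{-20})$. Take $\delta=c\lambda^2/h'$. This gives (i)--(iii), and decides core membership for any given light pair with the tolerance in (iv).

It remains to find the pairs to be tested. For a light sender $a$, let $z^a$ have entries $\Gamma_{ac}$ at seeds $c$ and zeros elsewhere. Then $\|z^a\|^2$ is a sum of independent terms bounded by $4h'^2/s^2$. By \eqref{eq:spread} its mean is at most $2Rh'/s^2$. Bernstein's inequality gives $\|z^a\|^2\le C(Rh'+h'^2\log n)/s^2$ with high probability. Hence each entry required in (iv) is at least $\delta'\|z^a\|$, with $1/\delta'\le\Lambda$.

We use a heavy hitters sketch \citep{LNNT}. This is a random matrix $S$ with $\poly(\log n/\delta')$ rows and a decoder running in time $\poly(\log n/\delta')$. For each fixed $z\ne0$, with high probability the decoder turns $Sz$ into a list containing every $c$ with $|z_c|\ge\delta'\|z\|/2$. We use the polynomial approximation to $G$ in the definition of $z^a$; the factor $1/2$ absorbs the difference. All the vectors $Sz^a$ are obtained together by applying $\Gamma$ to the rows of $S$, restricted to the seeds. Decode each one and test the listed seeds.
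\end{proof}

\subsection{The reweighting step}

\begin{lemma}\label{lem:rounds}
Step 1 stops after $J$ rounds, where $\alpha J\le225\lambda^{-1}\log n$.
\end{lemma}
\begin{proof}
Consider a round in which the loop continues, so that $\tr G\ge hV/s\ge n^{-3}$. Since $g\le n^{-10}$ below $\lambda/2$,
\[
\sum_{u,v}\overline Z_{uv}\Gamma_{uv}=\tr(MG)\ge\frac\lambda2\tr G-4n^{-9}\ge\frac{3\lambda}8\tr G .
\]
The unmarked entries contribute at most
\[
\frac\lambda{16}\sum_{u,v}\overline Z_{uv}\sqrt{\ell_u\ell_v}\le\frac\lambda{16}\sum_uw_u\ell_u=\frac\lambda{16}\Big(\tr G+\frac{hV}s\Big)\le\frac\lambda8\tr G .
\]
If $\Delta$ is the marked part of $M$, then $\tr(\Delta G)\ge(\lambda/4)\tr G$ and $\|\Delta\|\le1$. The round replaces $M$ by $M-\alpha\Delta$.

Let $\varphi(t)=\kappa^{-1}\log(1+e^{\kappa(t-\lambda)})$, so that $\varphi'=g$, and put $\Phi(t)=\tr\varphi(M-t\Delta)$. Then $\Phi'(0)=-\tr(\Delta G)$. In an eigenbasis of $M-t\Delta$, with eigenvalues $\sigma_x$, the second derivative of a trace function is
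\[
\Phi''(t)=\sum_{x,y}\frac{g(\sigma_x)-g(\sigma_y)}{\sigma_x-\sigma_y}\,\Delta_{xy}^2 ,
\]
with derivatives in place of divided differences at equal eigenvalues. Since $0\le g'\le\kappa g$, the divided difference is at most $\kappa\{g(\sigma_x)+g(\sigma_y)\}$. Using $\|\Delta\|\le1$ and Weyl's inequality, for $0\le t\le\alpha$,
\[
\Phi''(t)\le2\kappa\tr g(M-t\Delta)\le2\kappa e^{\kappa\alpha}\tr G\le4\kappa\tr G .
\]
Hence $\Phi(\alpha)\le\Phi(0)-(\alpha\lambda/8)\tr G$.

On $[-1,1]$ we have $g/\kappa\le\varphi\le4g$. So each round multiplies $\tr\varphi(M)$ by at most $1-\alpha\lambda/32$. This potential starts below $8n$ and is at least $n^{-3}/\kappa\ge n^{-5}$ while the loop continues. Therefore $(J-1)\alpha\lambda/32\le7\log n$.
\end{proof}

The next lemma says that reweighting does little damage to any group of scale $s$. It holds for all such groups simultaneously.

\begin{lemma}\label{lem:survive}
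Let $\xi$ and $f'$ be $[0,1]$-valued functions on senders and receivers, with $\sum_aw_a\xi_a\le s$ and $\sum_kw_kf'_k\le s$. If $\xi^\top P^sf'\ge8\lambda s$, then at the end of Step 1
\[
\sum_{a,c}w_a\xi_a\,w_c\xi_c\,\Gamma_{ac}\ge\tfrac34\lambda^2s .
\]
\end{lemma}
\begin{proof}
Fix a round. We can write $\chi_{ak}=\langle y_a,y_k\rangle$ with $\|y_u\|\le1$, so $\chi_{ak}^2=\langle y_a\otimes y_a,y_k\otimes y_k\rangle$. Apply \eqref{eq:op} to each coordinate of these tensors and use Cauchy--Schwarz. This gives
\[
\sum_{a,k}\xi_a(A^s_{ak}-p^s_{ak}/2)f'_k\chi_{ak}^2\le\frac1h\Big(\sum_aw_a\xi_a^2\Big)^{1/2}\Big(\sum_kw_kf_k'^2\Big)^{1/2}\le\frac sh .
\]
Since $p^s_{ak}\le w_aw_k/s$ and $\ell_k\ge h/s$, \eqref{eq:spread} yields
\[
\sum_kp^s_{ak}\chi_{ak}^2\le\frac{w_a}{h\ell_a}\sum_kw_k\Gamma_{ak}^2\le\frac{w_a}h .
\]
Marked entries have $\chi\ge\lambda/32$. So the sum of $\xi_aA^s_{ak}f'_k$ over the entries marked in this round is at most $(32/\lambda)^2\,2s/h$.

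An entry marked $r$ times ends with $Z_{ak}\ge A^s_{ak}(1-\alpha r)$. By \eqref{eq:op}, $\xi^\top A^sf'\ge4\lambda s-s/h$. Lemma \ref{lem:rounds} and the choice of $h$ now give, for large $C_1$,
\[
\xi^\top Zf'\ge4\lambda s-\frac sh-\alpha J\Big(\frac{32}\lambda\Big)^2\frac{2s}h\ge2\lambda s .
\]
Put $x=W^{1/2}\xi$, extended by zero to receivers. Then $\|x\|^2\le s$ and, by Cauchy--Schwarz, $\|Mx\|^2\ge4\lambda^2s$. Since $M$ is bipartite and $x$ is supported on one side, the spectral measure of $x$ is symmetric about zero. As $g\ge1/2$ above $\lambda$, we get $\|Mx\|^2\le\lambda^2s+4x^\top Gx$. Thus $x^\top Gx\ge3\lambda^2s/4$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:env}}\label{app:env}

\paragraph{Cost and mass.} By Lemmas \ref{lem:sketch} and \ref{lem:rounds}, the procedure takes time $N\Lambda$ and places each vertex in at most $\Lambda$ cells. A kept cell $S$ of scale $s$ adds at most $w(S)^2/s\le\Lambda w(S)$ to $|\mu|$. Summing over cells gives $|\mu|\le N\Lambda$. An entry is evaluated by comparing two membership lists. A pair is drawn by choosing a term of \eqref{eq:mu} in proportion to its mass, and then choosing each endpoint in proportion to $w$.

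\paragraph{Exceptional receivers.} Fix a scale $s$, and let $\Gamma$ be the matrix at the end of Step 1. Let $\mathcal B$ be the set of senders with $\Gamma_{aa}>h'/s$. By \eqref{eq:spread} and the stopping rule, $w(\mathcal B)\le2hV/h'$. Call a receiver $j$ \emph{exceptional} if $\sum_{a\in\mathcal B}p^s_{aj}>8\lambda w_j$. These receivers have total weight at most
\[
\frac{w(\mathcal B)}{8\lambda}\le\frac{\eps V}{4C_1\log n}.
\]
There are at most $5\log n$ scales. So the columns of $P$ that are exceptional at some scale have total mass at most $\eps N$.

It remains to consider a pair $(i,j)$ that satisfies \eqref{eq:trans} with $2\tau$ at scale $s$, where $j$ is not exceptional. We show that with high probability a kept cell of scale $s$ contains both $i$ and $j$. This gives $\mu_{ij}\ge w_iw_j/s\ge p_{ij}$.

\paragraph{Many seeds serve the pair.} Define
\[
f_a=\frac{s\,p^s_{aj}}{w_aw_j},\qquad f'_k=\frac{s\,p^s_{ik}}{w_iw_k},\qquad t_a=\frac1{w_a}\sum_kp^s_{ak}f'_k .
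\]
All three take values in $[0,1]$, and $\sum w_af_a\le s$, $\sum w_kf'_k\le s$. Transitivity and $w\le3\omega$ give
\[
\sum_aw_af_at_a\ge\frac{s}{162\tau}\ge32\lambda s .
\]
Let $\xi_a=f_a1\{t_a\ge16\lambda,\ a\notin\mathcal B\}$. The two restrictions remove at most $16\lambda s$ and $8\lambda s$ from this sum. Hence $\xi^\top P^sf'\ge8\lambda s$, and Lemma \ref{lem:survive} applies.

For a sender $c$, put
\[
H_c=\{a\notin\mathcal B:\Gamma_{ac}\ge\lambda^2/(4s)\},\qquad m_c=\sum_{a\in H_c}w_a\xi_a\le s .
\]
In the sum of Lemma \ref{lem:survive}, the terms with $a\notin H_c$ contribute at most $\lambda^2s/4$. The other nonzero terms have $\Gamma_{ac}\le h'/s$. Therefore
\[
\sum_cw_c\xi_cm_c\ge\frac{\lambda^2s^2}{2h'}=4\zeta s^2 .
\]
It follows that the senders $c$ with $\xi_c>0$ and $m_c\ge\zeta s$ have total weight at least $\zeta s$. They are all light, so one of them is a seed except with probability $e^{-R\zeta}$. For such a seed, $H_c\subseteq\widehat H_c$ and
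\begin{equation}\label{eq:pop}
\sum_{a\in H_c}\frac{p^s_{aj}}{w_j}=\frac1s\sum_{a\in H_c}w_af_a\ge\zeta,\qquad
\sum_k\frac{p^s_{ik}}{w_i}\sum_{a\in H_c}\frac{p^s_{ak}}{w_k}=\frac1s\sum_{a\in H_c}w_at_a\ge16\lambda\zeta .
\end{equation}

\paragraph{The walks reach the core.} Condition on $A'$ and the randomness of Steps 1 and 2, which fixes $w$ and $H_c$. In the Bernoulli case, $A_{ij}$ is conditionally one with probability at least $p_{ij}/2$. In the Poisson case, $A-A'$ is an independent network with mean $P/2$. In either case we can couple $A$ with networks $A_1,A_2\le A$ of mean $P^s/4$, independent of each other and of the conditioning.

A nonnegative linear combination of independent Bernoulli or Poisson variables, with coefficients at most $2/d$ and mean $y$, exceeds $y/2$ except with probability $e^{-yd/16}$. The degree condition gives $\lambda\zeta d\ge C\log n$. Apply this bound to the first sum in \eqref{eq:pop}, replacing $P^s$ by $A_2$. For the second sum, first replace the inner $P^s$ by $A_2$; the coefficients are $p^s_{ik}/(w_iw_k)\le1/d$. Then condition on $A_2$ and replace the outer $P^s$ by $A_1$; the coefficients are at most $1/d$ on the event $\deg_{A_2}\le w$. Symmetry at most doubles the coefficients. Each replacement loses at most a factor of 8.

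Since $A\ge A_1$ and $A\ge A_2$, with high probability a one-step walk from $j$ and a two-step walk from $i$ each end in $H_c$ with probability at least $\lambda\zeta/64$. In one repetition of Step 3, the cell of $c$ therefore contains both $i$ and $j$ with probability at least $3/4$.

\paragraph{The cell is kept.} By Lemma \ref{lem:sketch} and \eqref{eq:spread},
\[
w(\widehat H_c)\le64s^2\lambda^{-4}\Gamma_{cc}\le128h'\lambda^{-4}s .
\]
A step of the walk maps the measure $w$ to the measure $\deg_A\le w$. Hence the expected weight of the cell is at most $2R\,w(\widehat H_c)$, and by Markov's inequality it is kept with probability at least $1/2$. Each repetition thus succeeds with probability at least $1/4$, and one of the $R$ repetitions succeeds with high probability. A union bound over pairs and scales completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We first record two standard facts in the form needed.

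\begin{lemma}\label{lem:rad}
Let $e_t$ be node pairs, $a_t$ real numbers, $\psi_t$ be $1$-Lipschitz functions with $\psi_t(0)=0$, and $\sigma_t$ independent random signs. Then
\[
\E\sup_{\eta\in\T}\Big|\sum_t\sigma_ta_t\psi_t(\eta_{e_t})\Big|\le CB\Big(n\sum_ta_t^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The contraction inequality \citep[Theorem 4.12]{LT} removes the $\psi_t$ at the cost of a factor of 2. The covariate term then contributes at most $B(\sum a_t^2)^{1/2}$. By Grothendieck's inequality, $\{\gamma_2\le B\}$ lies in $2B$ times the convex hull of the rank one sign matrices. There are at most $4^n$ of these, so the maximal inequality for sub-Gaussian variables finishes the proof.
\end{proof}

\begin{lemma}\label{lem:sdp}
Let $Q$ be an $n\times n$ matrix with $e$ nonzero entries and $\delta\in(0,1)$. In time $(n+e)\poly(\log n/\delta)$ one can find vectors $z_u$, of length at most one and dimension $\poly(\log n/\delta)$, such that with probability at least $1/2$
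\[
\sum_{ij}Q_{ij}\langle z_i,z_j\rangle\ge\max_{\gamma_2(\Theta)\le1}\langle Q,\Theta\rangle-\delta\sum_{ij}|Q_{ij}| .
\]
\end{lemma}
\begin{proof}
We follow the method of \citet{AK}. Scale $\overline Q$ so that its absolute entries sum to one. Let $\pi_u$ be its absolute row sums, drop zero rows, and put $\widetilde Q_{uv}=\overline Q_{uv}/\sqrt{\pi_u\pi_v}$. Both $\widetilde Q$ and its entrywise absolute value have operator norm at most one. Define
\[
\Xi(X)=\langle\widetilde Q,X\rangle-\delta^{-1}\sum_u(X_{uu}-\pi_u)_+ .
\]
Optimal vectors can be padded to unit length. Multiplied by $\sqrt{\pi_u}$, they have a Gram matrix $X^*$ of trace one, and $\Xi(X^*)\ge0$ is the scaled optimum.

Let $X_t\propto\exp(c\delta^3\sum_{t'<t}D_{t'})$ have trace one. Taylor expansion and random projection give an explicit Gram matrix $\widehat X_t$ whose $(u,v)$ entry differs from that of $X_t$ by at most $\delta^2\sqrt{X_{t,uu}X_{t,vv}}$. Let $\Xi_t\ge\Xi$ be the affine function obtained by summing $X_{uu}-\pi_u$ over $\{u:\widehat X_{t,uu}>\pi_u\}$ in place of the positive parts. Let $D_t$ be its gradient, which is sparse and has norm at most $2/\delta$.

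The regret bound for matrix multiplicative weights states that, after $C\delta^{-4}\log n$ rounds, the average of $\langle D_t,X^*-X_t\rangle$ is at most $\delta$. Also $\Xi_t(X_t)\le\Xi_t(\widehat X_t)+2\delta=\Xi(\widehat X_t)+2\delta$. So the best iterate has $\Xi(\widehat X_t)\ge\Xi(X^*)-3\delta$, which forces $\sum_u(\widehat X_{t,uu}-\pi_u)_+\le5\delta$. Shorten its vectors to length at most $\sqrt{\pi_u}$. Their squared displacements sum to at most $5\delta$, so the objective changes by $O(\sqrt\delta)$. Divide the vectors by $\sqrt{\pi_u}$ and rescale $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Transitivity is unchanged when $P$ and $s$ are multiplied by $\eps$. So Theorem \ref{thm:env} applies to $A^{(1)}$. With probability $1-O(1/n)$,
\begin{equation}\label{eq:cover}
|\mu|\le N\Lambda,\qquad \sum_{p_{ij}>\mu_{ij}}p_{ij}\le(\nu_\tau+\eps)N,
\end{equation}
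and also $N/2\le\widehat N\le2N$ and $\sum A^{(1)}_{ij}\le2\eps N$. On $\T$ we have $|\eta_{ij}|\le2B$. The functions $\Psi_{ij}(t)$ and $t-\Psi_{ij}(t)$ vanish at zero, are $1$-Lipschitz, and have second derivatives bounded by $1/4$.

\emph{Optimization.} Put $K=|\mu|+\widehat N$. The gradient of $\widehat F$ has at most $T+\widehat N$ nonzero entries, with absolute sum at most $K$. The second derivative of $\widehat F$ along any segment in $\T$, parametrized by $[0,1]$, is at most $4B^2K$. A linear function of this kind is minimized over $\beta$ in closed form, and over $\Theta$ to within $B\eps\widehat N/2$ by Lemma \ref{lem:sdp}. Repeating that algorithm and keeping the best answer makes its failure probability negligible.

Frank--Wolfe with step sizes $2/(t+2)$ then has error at most $B\eps\widehat N/2+8B^2K/(t+2)$ after $t\ge1$ steps, by the usual induction \citep{Jaggi}. Thus $O(BK/(\eps\widehat N))$ steps suffice, and each adds at most $\Lambda$ to the rank. This gives the stated fitting and evaluation times.

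\emph{Sampling error.} By symmetrization and Lemma \ref{lem:rad}, the conditional mean of $\sup_\T|\widehat F-F|$ is at most $CB|\mu|\sqrt{n/T}$. By the Efron--Stein inequality its variance is at most $CB^2|\mu|^2/T$. Chebyshev's inequality gives $\sup_\T|\widehat F-F|\le CB\eps N$ with probability $1-O(1/n)$. If $\eta^*$ attains $\Bias$, then
\begin{equation}\label{eq:basic}
F(\widehat\eta)\le F(\eta^*)+CB\eps N .
\end{equation}

\emph{Noise.} Condition on $A^{(1)}$ and $\mu$. The entries of $A$ keep the independence in A1. Their conditional variances are at most $p_{ij}$, and their conditional means $p^*_{ij}$ satisfy $|p^*_{ij}-p_{ij}|\le A^{(1)}_{ij}+\eps p_{ij}$. Let
\[
Y=\sup_{\eta\in\T}\Big|\sum_{ij}(A_{ij}-p^*_{ij})\Psi_{ij}(\eta_{ij})\Big| .
\]
Symmetrize with a conditionally independent copy $\widetilde A$, and apply Lemma \ref{lem:rad} with weights $|A_{ij}-\widetilde A_{ij}|$. In the symmetric case treat the triangles separately. This gives $\E Y\le CB\sqrt{nN}$, and Efron--Stein gives $\mathrm{Var}\,Y\le CB^2N$. Since $\sqrt{nN}=N/\sqrt d\le\eps N$ and $\sum|p^*_{ij}-p_{ij}|\le3\eps N$, with probability $1-O(1/n)$
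\begin{equation}\label{eq:noise}
\sup_{\eta\in\T}\Big|\sum_{ij}(A_{ij}-p_{ij})\Psi_{ij}(\eta_{ij})\Big|\le CB\eps N .
\end{equation}

\emph{From $F$ to the loss.} Let $t_{ij}\in[-\infty,\infty]$ solve $b'(t_{ij})=p_{ij}$, and define
\[
D_{ij}(t)=\int_{t_{ij}}^t\Psi'_{ij}(y)\{b'(y)-p_{ij}\}\,dy .
\]
Without the factor $\Psi'_{ij}\in(0,1)$, the integral equals $\kl(p_{ij},b'(t))$. So $0\le D_{ij}(t)\le\kl(p_{ij},b'(t))$. Up to a constant, $F(\eta)=\sum D_{ij}(\eta_{ij})-\sum(A_{ij}-p_{ij})\Psi_{ij}(\eta_{ij})$. Hence \eqref{eq:basic} and \eqref{eq:noise} give
\[
\sum_{ij}D_{ij}(\widehat\eta_{ij})\le N\,\Bias+CB\eps N .
\]
If $p_{ij}\le\mu_{ij}$, then $\widehat p_{ij}$ lies between $p_{ij}$ and $b'(\widehat\eta_{ij})$. Restrict the integral to values $z=b'(y)$ between $p_{ij}$ and $\widehat p_{ij}$. There $\Psi'_{ij}\ge1/2$ and $b''(y)\le z$, so
\[
D_{ij}(\widehat\eta_{ij})\ge\frac12\int_{p_{ij}}^{\widehat p_{ij}}\frac{z-p_{ij}}z\,dz\ge\frac12\Big(\sqrt{\widehat p_{ij}}-\sqrt{p_{ij}}\Big)^2 .
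\]
If $p_{ij}>\mu_{ij}$, then $\widehat p_{ij}<p_{ij}$ and the squared difference of square roots is at most $p_{ij}$. Summing and using \eqref{eq:cover} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:cons} and \ref{cor:list}]
For the first, $B\eps\to0$ and $\tau^8\eps^{-2}\log^3n\le\log^{10k+4}n$. For the second, draw $\lceil3|\mu|t^{-1}\log n\rceil$ pairs from $\mu/|\mu|$ and evaluate them. A pair with $\widehat p_{ij}\ge t$ has $\mu_{ij}\ge t$, so it is missed with probability at most $n^{-3}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:triangle}}

The common neighbor condition forces $d/\tau\le s\le2N\tau$. After rounding down to a power of two and replacing $\tau$ by $2\tau$, there are $O(\log n)$ possible scales. Fix one. Let $U$ be the set of pairs that satisfy the condition at this scale but are not $\tau'$-transitive, and let $p(U)=\sum_Up_{ij}$. Put $K_{ij}=p^s_{ij}/\sqrt{\omega_i\omega_j}$, and let $K_U$ be the restriction of $K$ to $U$. On $U$ we have $p^s_{ij}=p_{ij}$, and therefore
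\[
\langle K_U,K^2\rangle\ge\frac{p(U)}{2\tau s},\qquad \|K_UK\|_F^2=\langle K_U,K_UK^2\rangle\le\langle K_U,K^3\rangle\le\frac{p(U)}{\tau's}.
\]
Also $\|K\|_F^2\le N/s$ and $\langle K_U,K^2\rangle\le\|K_UK\|_F\|K\|_F$. Together these give $p(U)\le4\tau^2N/\tau'$. Sum over the scales. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Give the senders independent types $t_i$, uniform on $\{2,4\}$. Given the types, make each pair a \emph{candidate} independently with probability $t_id_0/n$. Set $x_{ij}=0$ for candidates and $x_{ij}=-1$ otherwise. Take $\theta_{ij}=\mathrm{logit}(1/t_i)$ and $\beta=4\log n$. Then $p_{ij}=1/t_i$ on candidates and $p_{ij}\le n^{-4}$ elsewhere.

Call the model \emph{regular} if all expected degrees lie in $[d_0/2,2d_0]$. By Chernoff bounds this has probability at least $1-n^{-3}$. A regular model has at most $8nd_0$ candidates, and $P^s=P$ at $s=d_0^2$. For a candidate, the terms with $a=i$ in \eqref{eq:trans} sum to at least $c/d_0$, while $\omega_i\omega_j/s\le16$. So every candidate is $Cd_0$-transitive, and regular models have all the stated properties.

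Replace $p_{ij}$ by zero outside the candidates when generating $A$. This changes the joint law by at most $n^{-2}$ in total variation. Now the $A_{ij}$ are independent Bernoulli$(d_0/n)$ variables, independent of the types. Given $A$ and the types, every link is a candidate, and each other pair is a candidate independently with probability $(t_i-1)q$, where $q=d_0/(n-d_0)\le1/7$.

Let $\mathcal H$ be everything the procedure sees, including its own randomness. A new request has conditional law Bernoulli$(q)$ or Bernoulli$(3q)$, or has a known answer. Since $\kl(3q,q)\le5q$, the chain rule bounds the mutual information between the types and $\mathcal H$ by $5q\cdot cn^2/d_0\le6cn$. The types are independent, so $\sum_iI(t_i;\mathcal H)\le6cn$.

For each pair, guess the type $t$ for which $t^{-1/2}$ is closest to $\sqrt{\phi(i,j,0)}$. By Pinsker's inequality, the guess is wrong with probability at least $1/2-\sqrt{I(t_i;\mathcal H)/2}$. For small $c$, the expected number of wrong guesses is thus at least $0.45n^2$. After removing links and requested pairs, at least $0.3n^2$ remain in expectation. Given $\mathcal H$ and the types, each remaining pair is a candidate with probability at least $d_0/n$. So the expected number of wrongly guessed candidates is at least $0.3nd_0$.

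This number is at most $8nd_0$ for regular models and at most $n^2$ always. Hence, with probability bounded below by a constant, the model is regular and the number is at least $0.1nd_0$. Each such candidate adds at least $\{(2^{-1/2}-2^{-1})/2\}^2>0.01$ to $N\mathcal L$, and $N\le2nd_0$. Returning to the original law and fixing a regular model for which the conditional probability is largest proves the theorem. \qed

\end{document}
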